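# A CUBE-ROOT LAW FOR ASYNCHRONOUS DIFFUSION ESTIMATION WITH DATA-DEPENDENT LINK FAILURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard model of asynchronous diffusion takes link failures to be independent of the data. We ask how much of the benefit of cooperation can be secured by design when the data may change the success probability of each directed link by a small relative amount $\varepsilon$. We consider $N$ identical agents with a scalar quadratic cost, Gaussian gradient noise, and a sufficiently small step-size. We determine, up to absolute constants, which worst-case mean-square deviations (MSDs) the agents can attain simultaneously. The best gain in network MSD over non-cooperation is of order $\min\{N,(N/\varepsilon^2)^{1/3},\varepsilon^{-2}\}$, and a hierarchical network of bounded degree attains it. Predetermined time-varying weights do not improve this order, and neither do unequal step-sizes that preserve the learning speed. Doubly-stochastic weights with a common step-size attain only $\min\{N,1/\varepsilon\}$.

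***Index Terms*—** Diffusion adaptation, asynchronous networks, data-dependent link failures, cooperation gain, combination weights.

## 1. INTRODUCTION

Diffusion strategies let networked agents learn from streaming data by alternating local gradient steps with local averaging [1, 2]. With suitable doubly-stochastic weights, $N$ identical agents can lower their steady-state MSD by a factor of order $N$ without learning more slowly. Zhao and Sayed [3] introduced an asynchronous model in which agents skip updates and links fail at random, each agent keeping the weight of any message that it misses. They derived stability conditions and an MSD expression. Later work showed that such networks match the corresponding centralized solutions [4, 5], and related $O(1/N)$ bounds hold for randomized averaging [6].

These results rely on failures being independent of the data; see Assumption 3 of [3]. The speedup in [7] likewise assumes a scheduler that cannot see the iterates. Yet the time or energy needed to prepare and send a message can depend on its content. We therefore let the data change each success probability by a relative amount of at most $\varepsilon$, in the manner of a Santha–Vazirani source [8], and ask which network performs best in the worst case.

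For identical agents with a scalar quadratic cost and Gaussian noise, and for small $\varepsilon$ and small step-sizes, the answer is a trade-off. Up to constants, one agent can enjoy a gain of $n$ only if $n\le\varepsilon^{-2}$ and some $n$ agents accept a gain of at most $1/(n\varepsilon^2)$. Once they accept it, all the other agents can enjoy the gain $n$. The best gain in network MSD therefore has the following order:

| | $N\le\varepsilon^{-1}$ | $\varepsilon^{-1}\le N\le\varepsilon^{-4}$ | $N\ge\varepsilon^{-4}$ |
|---|---|---|---|
| All designs | $N$ | $(N/\varepsilon^2)^{1/3}$ | $\varepsilon^{-2}$ |
| Doubly-stochastic, common step-size | $N$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

Thus, in large networks, identical agents should be given different roles.

The closest earlier works address other questions. Convergence under state-dependent communication is proved in [9] for weights that remain doubly stochastic, which excludes the drift studied here. Adaptive schedulers are treated in [10] for a shared iterate. The idea that selective processing can turn zero-mean noise into drift is known from max-consensus [11] and from Byzantine-robust learning [12]. To our knowledge, the design problem above has not been studied before.

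*Notation*: Random quantities are set in boldface. The symbol $\preceq$ denotes entrywise order, $\mathbb 1$ is the all-one vector, and $e_k$ is the $k$th basis vector. The letters $c$ and $C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. DIFFUSION WITH DATA-DEPENDENT LINKS

Each of $N\ge2$ agents has the cost $J_k(w)=\frac\lambda2(w-w^o)^2$, where $w\in\mathbb R$ and $\lambda>0$. This is the scalar, homogeneous case of the quadratic model used for the steady-state analysis in [3]. Starting from a common deterministic value at time $0$, the agents run the adapt-then-combine strategy of [3]:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu_k\boldsymbol b_k(i)\big[\lambda(\boldsymbol w_{k,i-1}-w^o)+\sigma\boldsymbol z_{k,i}\big]\tag{1}$$

$$\boldsymbol w_{k,i}=\boldsymbol\psi_{k,i}+\sum_{l\ne k}a_{lk,i}\,\boldsymbol\xi_{lk}(i)\,(\boldsymbol\psi_{l,i}-\boldsymbol\psi_{k,i})\tag{2}$$

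Here $\sigma>0$. The binary variables $\boldsymbol b_k(i)$ and $\boldsymbol\xi_{lk}(i)$ indicate that agent $k$ updates and that it receives the message of agent $l$, respectively. A *design* consists of step-sizes $0\le\mu_k\le1/\lambda$ and deterministic left-stochastic matrices $A_i=[a_{lk,i}]$, which also specify the topology.

**Assumption 1** (Data and updates)**.** *The variables $\boldsymbol z_{k,i}$ are standard Gaussian, and the $\boldsymbol b_k(i)$ are Bernoulli with parameter $p\in(0,1]$. They are independent of each other and of everything that precedes iteration $i$.* ■

Let $\mathcal G_i$ contain the history up to and including the adaptation step of iteration $i$.

**Assumption 2** (Links)**.** *For all $l\ne k$ and all $i$,*

$$\mathbb P(\boldsymbol\xi_{lk}(i)=1\mid\mathcal G_i)=q\,(1+\boldsymbol\tau_{lk}(i)),\qquad|\boldsymbol\tau_{lk}(i)|\le\varepsilon\tag{3}$$

*where $0<q\le1/(1+\varepsilon)$ and $0<\varepsilon\le\varepsilon_0$. The absolute constant $\varepsilon_0\le1/40$ is fixed in Section 4.* ■

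Any mechanism that satisfies (3) is called a *link law*. As in [3], the links may be spatially correlated.

Designs must be compared at equal learning speed. We fix a reference step-size $0<\mu\le1/\lambda$ and write

$$\nu\triangleq\mu\lambda,\qquad\nu_k\triangleq\mu_k\lambda,\qquad h\triangleq p\nu$$

$$P_i\triangleq(1-q)I+qA_i^{\mathsf T},\qquad D\triangleq\mathrm{diag}\{1-p\nu_k\}$$

$$\Phi_{i,t}\triangleq(P_iD)(P_{i-1}D)\cdots(P_{i-t+1}D),\qquad\Phi_{i,0}\triangleq I\tag{4}$$

With data-independent links, $\Phi_{i,t}\mathbb 1$ is what remains on average of a common unit error after $t$ iterations.

**Assumption 3** (Learning speed)**.** *For every $i$, $\sum_{t=0}^{i}\Phi_{i,t}\mathbb 1\preceq h^{-1}\mathbb 1$.* ■

If $\mu_k=\mu$ for all $k$, then $\Phi_{i,t}\mathbb 1=(1-h)^t\mathbb 1$, so the assumption holds for every choice of weights.

Let $\boldsymbol x_{k,i}$ and $\boldsymbol y_{k,i}$ denote the errors $w^o-\boldsymbol w_{k,i}$ and $w^o-\boldsymbol\psi_{k,i}$, divided by $\sqrt{\mu\sigma^2/\lambda}$. Then

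$$\boldsymbol y_{k,i}=(1-\nu_k\boldsymbol b_k(i))\,\boldsymbol x_{k,i-1}+\frac{\nu_k}{\sqrt\nu}\,\boldsymbol b_k(i)\boldsymbol z_{k,i}\tag{5}$$

$$\boldsymbol x_{k,i}=\boldsymbol y_{k,i}+\sum_{l\ne k}a_{lk,i}\,\boldsymbol\xi_{lk}(i)\,(\boldsymbol y_{l,i}-\boldsymbol y_{k,i})\tag{6}$$

The normalized worst-case MSDs are

$$m_k\triangleq\sup\,\limsup_{i\to\infty}\mathbb E\boldsymbol x_{k,i}^2,\qquad m_{\rm net}\triangleq\sup\,\limsup_{i\to\infty}\frac1N\sum_{k=1}^N\mathbb E\boldsymbol x_{k,i}^2\tag{7}$$

where the suprema are over link laws. An isolated agent with step-size $\mu$ has $m_k=1/(2-\nu)$. Hence $1/m_k$ and $1/m_{\rm net}$ are the cooperation gains, up to a factor of two.

## 3. MEAN-SQUARE LOWER BOUNDS

We fix a design that satisfies Assumption 3. By symmetry, we may assume that the common initial error $x_0$ is nonnegative. Two link laws suffice for the lower bounds. Under the *independent law*, the $\boldsymbol\xi_{lk}(i)$ are Bernoulli$(q)$ and independent of everything else. Under the *tilted law*, they are conditionally independent given $\mathcal G_i$, with

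$$\boldsymbol\tau_{lk}(i)=\varepsilon\,\mathrm{sign}(\boldsymbol y_{l,i}-\boldsymbol y_{k,i})\tag{8}$$

The tilted law only compares a message with the receiver's own estimate.

Let $c_0\triangleq2^{-14}$ and $T\triangleq\lfloor8/h\rfloor$. Suppose that, for some agent $k$ and some time $i\ge T$,

$$\nu\le c_0^2\varepsilon^2,\qquad\mathbb E\boldsymbol x_{k,i}^2\le V\le1\quad\text{under both laws.}\tag{9}$$

We will show that agent $k$ must draw on many agents, and that many of these must be inaccurate.

### 3.1. Influence weights

Define

$$f_t^{\mathsf T}\triangleq e_k^{\mathsf T}\Phi_{i,t},\qquad g_t^{\mathsf T}\triangleq f_t^{\mathsf T}P_{i-t},\qquad s_t\triangleq f_t^{\mathsf T}\mathbb 1,\qquad\kappa_t(l)\triangleq p\nu_l\,g_t(l)$$

Since $f_{t+1}^{\mathsf T}=g_t^{\mathsf T}D$ and $g_t^{\mathsf T}\mathbb 1=s_t$, we have $\sum_l\kappa_t(l)=s_t-s_{t+1}$. Thus $s_t$ is nonincreasing, and Assumption 3 gives $s_T\le1/(h(T+1))\le1/8$. It follows that

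$$\sum_{t<T}\sum_l\kappa_t(l)\ge\frac78,\qquad\sum_{t<T}\;\sum_{l:\,\nu_l<\nu/8}\kappa_t(l)\le\frac h8\sum_{t<T}s_t\le\frac18\tag{10}$$

The variables $\boldsymbol b_l(i-t)\boldsymbol z_{l,i-t}/\sqrt p$ are orthonormal. Under the independent law, iterating (5)–(6) shows that their inner products with $\boldsymbol x_{k,i}$ equal $\kappa_t(l)/\sqrt h$. Bessel's inequality yields

$$\sum_{t<T}\sum_l\kappa_t(l)^2\le hV\tag{11}$$

All remaining expectations in this section refer to the tilted law.

### 3.2. Disagreement produces bias

Let $d_j$ be the vector with entries

$$d_j(l)\triangleq\sum_{l'}P_j(l,l')\,\mathbb E|\boldsymbol y_{l',j}-\boldsymbol y_{l,j}|$$

From (5), (6) and (8), the mean error vector obeys $\mathbb E\boldsymbol x_j=P_jD\,\mathbb E\boldsymbol x_{j-1}+\varepsilon d_j$. Since $x_0\ge0$, we obtain

$$B\triangleq\sum_{t=0}^{i-1}f_t^{\mathsf T}d_{i-t}\le\frac{\mathbb E\boldsymbol x_{k,i}}{\varepsilon}\le\frac{\sqrt V}{\varepsilon}\tag{12}$$

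Moreover, (6) gives $\mathbb E|\boldsymbol x_{l,j}-\boldsymbol y_{l,j}|\le(1+\varepsilon)d_j(l)$. By the triangle inequality,

$$\sum_{l'}P_j(l,l')\,\mathbb E|\boldsymbol x_{l,j}-\boldsymbol y_{l',j}|\le3d_j(l)\tag{13}$$

### 3.3. A limit on the gain of any agent

Run a backward random walk, independent of all other variables, with $\boldsymbol\ell_i=k$ and with $\boldsymbol\ell_{j-1}$ drawn from $P_j(\boldsymbol\ell_j,\cdot)$. Set

$$\boldsymbol\beta_j\triangleq\nu_{\boldsymbol\ell_{j-1}}\boldsymbol b_{\boldsymbol\ell_{j-1}}(j),\qquad\boldsymbol\Pi_j\triangleq\prod_{j'=j+1}^{i}(1-\boldsymbol\beta_{j'})$$

$$\boldsymbol\omega_j\triangleq\boldsymbol\Pi_j\boldsymbol\beta_j,\qquad\boldsymbol\zeta_j\triangleq\boldsymbol x_{\boldsymbol\ell_j,j}-\boldsymbol y_{\boldsymbol\ell_{j-1},j}$$

Iterating (5) along the walk gives

$$\boldsymbol x_{k,i}-\sum_{j=1}^i\boldsymbol\Pi_j\boldsymbol\zeta_j=\boldsymbol\Pi_0x_0+\frac1{\sqrt\nu}\sum_{j=1}^i\boldsymbol\omega_j\boldsymbol z_{\boldsymbol\ell_{j-1},j}\tag{14}$$

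Given $\boldsymbol\ell_j$, the variables $\boldsymbol\Pi_j$ and $\boldsymbol\zeta_j$ are independent. This follows from the Markov property of the walk and the fact that $\boldsymbol\Pi_j$ involves only updates after time $j$. Also, $\mathbb E[\boldsymbol\Pi_j1\{\boldsymbol\ell_j=l\}]=f_{i-j}(l)$. By (12)–(13), the mean absolute value of the left side of (14) is therefore at most $\sqrt V+3B\le4\sqrt V/\varepsilon$.

Given the walk and all update indicators, the right side is Gaussian with variance $\|\boldsymbol\omega\|^2/\nu$. Its mean absolute value is thus at least $\sqrt{2/(\pi\nu)}\,\mathbb E\|\boldsymbol\omega\|$.

To bound $\mathbb E\|\boldsymbol\omega\|$, note that $\boldsymbol\Omega\triangleq\sum_{j>i-T}\boldsymbol\omega_j=1-\boldsymbol\Pi_{i-T}$ lies in $[0,1]$ and has mean $1-s_T\ge7/8$. The number $\boldsymbol n_T$ of nonzero terms in this sum has mean at most $pT\le8/\nu$. Since $\boldsymbol\Omega\le\boldsymbol\Omega^{1/2}\le\boldsymbol n_T^{1/4}\|\boldsymbol\omega\|^{1/2}$, the Cauchy–Schwarz inequality gives

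$$(7/8)^2\le\mathbb E\sqrt{\boldsymbol n_T}\;\mathbb E\|\boldsymbol\omega\|\le\sqrt{8/\nu}\;\mathbb E\|\boldsymbol\omega\|$$

Hence the right side of (14) has mean absolute value at least $1/5$, and

$$V\ge\varepsilon^2/400\tag{15}$$

### 3.4. Accurate agents carry little influence

Introduce a threshold and the corresponding sets of inaccurate agents:

$$\rho\triangleq\frac{c_0\varepsilon}{\sqrt V},\qquad\mathcal B_j\triangleq\{l:\mathbb E\boldsymbol x_{l,j}^2>\rho^2/2\}\tag{16}$$

By (9) and (15), $\sqrt\nu\le\rho\le20c_0$. We track the convex, $1$-Lipschitz function $\phi(x)\triangleq\sqrt{\rho^2+x^2}$, which is the usual smoothing of $|x|$ in local-time arguments.

For fixed $u$, the function $\Psi(a)\triangleq\phi(u+a)+\phi(u-a)-2\phi(u)$ is even, convex and nonnegative, with $\Psi(0)=0$. Suppose $|u|\le\rho$. Since $\phi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$, we have $\Psi(a)\ge a^2/(12\rho)$ for $|a|\le\rho$. Convexity then gives $\Psi(a)\ge|a|/12$ for $|a|\ge\rho$. A standard Gaussian $\boldsymbol z$ satisfies $\mathbb P(|\boldsymbol z|\ge1)\ge1/4$, so for $a\ge0$,

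$$\mathbb E\phi(u+a\boldsymbol z)-\phi(u)=\frac12\mathbb E\Psi(a\boldsymbol z)\ge\frac a{96}\min\Big\{\frac a\rho,1\Big\}\tag{17}$$

We apply this bound to (5) with $u=(1-\nu_l)\boldsymbol x_{l,j-1}$ and $a=\nu_l/\sqrt\nu$. If $\nu_l\ge\nu/8$, the right side of (17) is at least $\nu_l/(768\rho)$. If $l\notin\mathcal B_{j-1}$, then $|u|\le\rho$ with probability at least $1/2$. For every $u$, the left side of (17) is nonnegative. Using also $\phi((1-\nu_l)x)\ge(1-\nu_l)\phi(x)$, we get

$$\mathbb E\phi(\boldsymbol y_{l,j})\ge(1-p\nu_l)\,\mathbb E\phi(\boldsymbol x_{l,j-1})+\frac{p\nu_l}{1536\rho}\,1\{\nu_l\ge\nu/8,\ l\notin\mathcal B_{j-1}\}\tag{18}$$

For the combination step, (13) gives

$$\mathbb E\phi(\boldsymbol x_{l,j})\ge\sum_{l'}P_j(l,l')\,\mathbb E\phi(\boldsymbol y_{l',j})-3d_j(l)\tag{19}$$

Let $\Gamma$ be the sum of $\kappa_t(l)$ over the pairs with $t<T$, $\nu_l\ge\nu/8$ and $l\notin\mathcal B_{i-t-1}$. Iterating (18)–(19) over $T$ steps and dropping the nonnegative initial term gives

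$$\rho+\sqrt V\ge\mathbb E\phi(\boldsymbol x_{k,i})\ge\frac{\Gamma}{1536\rho}-3B$$

By (12) and (16), $\Gamma\le1536\,(400c_0^2+4c_0)\le1/2$. Together with (10), this shows that

$$\sum_{t<T}\;\sum_{l\in\mathcal B_{i-t-1}}\kappa_t(l)\ge\frac14\tag{20}$$

Applying Cauchy–Schwarz to (20), with (11) and $hT\le8$, we conclude that

$$\max_{i-T\le j<i}|\mathcal B_j|\ge\frac1{128V}\tag{21}$$

**Theorem 1** (Necessary trade-off)**.** *Let Assumptions 1–3 hold and let $\mu\lambda\le c_0^2\varepsilon^2$. For every design there is an integer $1\le n\le\min\{N,\varepsilon^{-2}\}$ such that*

$$\boxed{m_k\ge c/n\ \text{ for all agents},\qquad m_k\ge c\,n\varepsilon^2\ \text{ for at least $n$ agents}}\tag{22}$$

*Proof.* Let $m=\min_km_k$, which is positive by (15). If $m>1/800$, take $n=1$.

Otherwise, (9) holds with $V=2m$ for the minimizing agent and all large $i$. Take $n=\lfloor1/(400V)\rfloor\ge1/(800V)$. Then $m\ge1/(1600n)$, and $n\le\varepsilon^{-2}$ by (15). By (21), $|\mathcal B_j|\ge n$ for infinitely many $j$. Hence $n\le N$, and some $n$ agents belong to infinitely many of the sets $\mathcal B_j$. Each of these agents has $m_k\ge\rho^2/2\ge200c_0^2n\varepsilon^2$. ■

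## 4. NETWORKS THAT ATTAIN THE BOUNDS

We now use the common step-size $\mu$ and time-invariant weights. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to0$. They may depend on $N,\varepsilon,p,q$, but they are uniform over link laws.

### 4.1. Variance relations

We say that $k$ *listens to $l$ at rate* $\theta_{lk}$ if $a_{lk}=\theta_{lk}h/q$. Fixed rates define valid weights when $\nu$ is small. Consider a group of agents that listen only to each other, at fixed rates. Let $Q(x)=x^{\mathsf T}\Sigma x$, with $\Sigma$ positive semidefinite, be a quadratic form in their errors. Expanding (5) and (6) gives

$$\mathbb EQ(\boldsymbol y_i)=(1-2h)\,\mathbb EQ(\boldsymbol x_{i-1})+h\,\mathrm{Tr}(\Sigma)+O(\nu^2)\,\mathbb E\|\boldsymbol x_{i-1}\|^2\tag{23}$$

$$\mathbb EQ(\boldsymbol x_i)=\mathbb EQ(\boldsymbol y_i)+h\,\mathbb E[2\boldsymbol y_i^{\mathsf T}\Sigma\boldsymbol\delta_i]+O(\nu^2)\,\mathbb E\|\boldsymbol y_i\|^2\tag{24}$$

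where $\boldsymbol\delta_{k,i}\triangleq\sum_l\theta_{lk}(1+\boldsymbol\tau_{lk}(i))(\boldsymbol y_{l,i}-\boldsymbol y_{k,i})$. We write $\dot Q\triangleq2y^{\mathsf T}\Sigma\delta$ and bound it for all $y$ and all $|\tau_{lk}|\le\varepsilon$.

These bounds will lead to recursions, for nonnegative vectors $v_i$, of the form

$$v_i\preceq v_{i-1}+hF(v_{i-1})+O(\nu^2)(1+\mathbb 1^{\mathsf T}v_{i-1})\mathbb 1\tag{25}$$

Here $F$ is affine, $F(0)\succeq0$, and the linear part of $F$ has nonnegative off-diagonal entries. Suppose that every entry of $F(v^\star)$ is negative for some positive vector $v^\star$. For small $\nu$, the right side of (25) is then bounded by $Mv_{i-1}+b$, where $M$ and $b$ are nonnegative and $Mv^\star+b$ is strictly below $v^\star$. It follows that $M$ is stable and $v_i-v^\star\preceq M^i(v_0-v^\star)$. Therefore,

$$\limsup_{i\to\infty}v_i\preceq v^\star\tag{26}$$

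We also use the existence of expanders [13]. There are absolute constants $\Delta$ and $\gamma\in(0,1]$ with the following property. For every $n$, some symmetric doubly-stochastic $n\times n$ matrix $W$ has at most $\Delta$ nonzero entries per row and satisfies $r^{\mathsf T}Wr\le(1-\gamma)\|r\|^2$ for all $r\perp\mathbb 1$. We set $\varepsilon_0\triangleq\gamma/40$.

For $r\in\mathbb R^n$, let $\bar r$ be its average and let $\mathrm{var}(r)=\frac1n\sum_k(r_k-\bar r)^2$. Put $\chi_k=\sum_lW_{kl}(1+\tau_{lk})(r_l-r_k)$. The part of $\chi$ that contains $\tau$ has root-mean-square value at most $2\varepsilon\sqrt{\mathrm{var}(r)}$. Hence

$$|\bar\chi|\le2\varepsilon\sqrt{\mathrm{var}(r)},\qquad\frac2n\sum_k(r_k-\bar r)\chi_k\le(4\varepsilon-2\gamma)\,\mathrm{var}(r)\le-\gamma\,\mathrm{var}(r)\tag{27}$$

### 4.2. A hierarchical network

Let $1\le n\le\min\{N/2,\varepsilon^{-2}\}$ and $\theta\triangleq1/(n\varepsilon^2)$. Two large constants $L$ and $\theta'$ will be chosen below. We assign three roles:

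1. There are $n$ *sensors*. Sensor $k$ listens to relay $k$ at rate $\theta$.
2. There are $n$ *relays*. Relay $k$ listens to sensor $k$ at rate $\theta'$ and to relay $l\ne k$ at rate $L\theta'W_{kl}$.
3. The remaining agents are *followers*. They form a path that starts at relay $1$, and each gives weight $1/2$ to its predecessor.

The sensors listen slowly, which limits the bias that the links can induce. The relays average the sensors quickly, and the followers copy the result. All degrees are at most $\Delta+2$.

Let $u$ and $r$ collect the errors of the sensors and the relays, and define

$$Q_1=\mathrm{var}(u),\qquad Q_2=\mathrm{var}(r),\qquad Q_3=(\bar u-\bar r)^2,\qquad Q_4=\bar u^2$$

The sum of these forms is positive definite. With $R\triangleq2Q_1+2Q_2+Q_3$, we have $\frac1n\|u-r\|^2\le R$. Cauchy–Schwarz and (27) give

$$\begin{aligned}
\dot Q_1&\le\theta\big(-2Q_1+2\sqrt{Q_1Q_2}+2\varepsilon\sqrt{Q_1R}\big)\\
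\dot Q_2&\le\theta'\big(-\gamma LQ_2+4\sqrt{Q_2R}\big)\\
\dot Q_3&\le(\theta+\theta')\big(-2Q_3+2\sqrt{Q_3}\,(\varepsilon\sqrt R+2\varepsilon L\sqrt{Q_2})\big)\\
\dot Q_4&\le2\theta\sqrt{Q_4}\,\big(\sqrt{Q_3}+\varepsilon\sqrt R\big)
\end{aligned}$$

The traces of the four forms are at most $1$, $1$, $2$ and $1/n$. We bound the products by the arithmetic–geometric mean inequality and combine (23) with (24). The vector of expected values of $Q_1,\dots,Q_4$ then obeys (25) with

$$\begin{aligned}
F_1&=1+\theta\,(-Q_1+2Q_2+2\varepsilon^2R)\\
F_2&=1+\theta'\big(-\gamma LQ_2/2+8R/(\gamma L)\big)\\
F_3&=2+(\theta+\theta')(-Q_3+2\varepsilon^2R+8\varepsilon^2L^2Q_2)\\
F_4&=1/n-Q_4+2\theta^2(Q_3+\varepsilon^2R)
\end{aligned}\tag{28}$$

Consider the point

$$Q_1^\star=\frac2\theta,\qquad Q_2^\star=\frac{50\,Q_1^\star}{\gamma^2L^2},\qquad Q_3^\star=\frac{500\,\varepsilon^2Q_1^\star}{\gamma^2},\qquad Q_4^\star=\frac{2100}{\gamma^2n}\tag{29}$$

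Choose $L$ so that $Q_2^\star\le\min\{Q_1^\star/10,\,n^{-2}\}$. Since $\varepsilon\le\gamma/40$, we have $R\le3Q_1^\star$ at this point, and

$$F_1\le-\frac35+12\varepsilon^2,\qquad F_2\le1-\frac{\theta'Q_1^\star}{\gamma L}$$

$$F_3\le2-94\,\theta'\varepsilon^2Q_1^\star,\qquad F_4\le\frac{2013-2100}{\gamma^2n}$$

All four are negative once $\theta'$ is large enough, so (26) applies. It remains to bound the individual errors.

*Relays.* We have $r_k^2\le3(nQ_2+Q_3+Q_4)$. Since $n\le\varepsilon^{-2}$, we also have $Q_3^\star=1000\,n\varepsilon^4/\gamma^2\le1000/(\gamma^2n)$. Every relay therefore has $m_k\le C/n$.

*Sensors.* For $Q=u_k^2$,

$$\dot Q=2\theta(1+\tau)\,u_k(r_k-u_k)\le\theta(1+\tau)(r_k^2-u_k^2)\le\theta\,(2r_k^2-u_k^2/2)$$

By (23)–(24) and the bound for the relays, every sensor has $m_k\le2/\theta+4C/n+o(1)$, where $2/\theta=2n\varepsilon^2$.

*Followers.* Write $\|\cdot\|_2$ for the root-mean-square norm. Let follower $k$ have predecessor $l$. Suppose that, in the limit superior over $i$, $\|\boldsymbol x_{l,i}\|_2=O(1)$ and $\|\boldsymbol x_{l,i}-\boldsymbol y_{l,i}\|_2=O(\sqrt\nu)$. Both properties hold for relay $1$. From (6),

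$$\boldsymbol x_{k,i}-\boldsymbol x_{l,i}=(1-\boldsymbol\xi_{lk}(i)/2)(\boldsymbol y_{k,i}-\boldsymbol y_{l,i})+(\boldsymbol y_{l,i}-\boldsymbol x_{l,i})$$

By (3), $\mathbb E[(1-\boldsymbol\xi_{lk}(i)/2)^2\mid\mathcal G_i]\le1-q/2$. Using (5), we find for large $i$ that

$$\|\boldsymbol x_{k,i}-\boldsymbol x_{l,i}\|_2\le\sqrt{1-q/2}\;\|\boldsymbol x_{k,i-1}-\boldsymbol x_{l,i-1}\|_2+O(\sqrt\nu)$$

Thus $\|\boldsymbol x_{k,i}-\boldsymbol x_{l,i}\|_2$ and $\|\boldsymbol y_{k,i}-\boldsymbol y_{l,i}\|_2$ are eventually $O(\sqrt\nu)$, and agent $k$ inherits both properties. By induction along the path, every follower has $m_k\le C/n+o(1)$.

If $N/2<n\le N$, we use $\lfloor N/2\rfloor\ge n/3$ sensors instead, which changes only the constants. We have proved the following converse to Theorem 1.

**Theorem 2** (Attainable trade-off)**.** *Let Assumptions 1 and 2 hold, and let $1\le n\le\min\{N,\varepsilon^{-2}\}$ be an integer. Suppose $\mu\lambda$ is sufficiently small, depending on $N,\varepsilon,p,q$. Then some design with common step-size $\mu$, time-invariant weights, and degrees at most $\Delta+2$ satisfies*

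$$\boxed{m_k\le C\,(1/n+n\varepsilon^2)\ \text{ for $n$ agents},\qquad m_k\le C/n\ \text{ for all others}}\tag{30}$$

## 5. OPTIMAL STEADY-STATE PERFORMANCE

Theorems 1 and 2 describe the best attainable MSD profiles up to absolute constants and a relabeling of the agents. We now optimize the network MSD and the MSD of the worst agent.

**Theorem 3** (Optimal gain)**.** *Let Assumptions 1 and 2 hold, and let $\mu\lambda$ be sufficiently small, depending on $N,\varepsilon,p,q$. Over all designs that satisfy Assumption 3,*

$$\boxed{\inf m_{\rm net}\asymp\max\Big\{\frac1N,\ \Big(\frac{\varepsilon^2}N\Big)^{1/3},\ \varepsilon^2\Big\}}\tag{31}$$

$$\inf\,\max_km_k\asymp\max\{1/N,\ \varepsilon\}\tag{32}$$

*Over the designs with common step-size $\mu$ and doubly-stochastic matrices $A_i$,*

$$\boxed{\inf m_{\rm net}\asymp\max\{1/N,\ \varepsilon\}}\tag{33}$$

*Each order is attained with time-invariant weights and degrees at most $\Delta+2$.*

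*Proof.* Relation (32) follows from Theorems 1 and 2 by minimizing $1/n+n\varepsilon^2$ over $n$.

For the upper bound in (31), let $G=\min\{N,(N/\varepsilon^2)^{1/3},\varepsilon^{-2}\}$ and take $n=\lfloor G\rfloor$ in Theorem 2. Then $m_{\rm net}\le C(1/n+n^2\varepsilon^2/N)\le3C/G$.

For the lower bounds, set $V=5m_{\rm net}$, which is positive by (15). We may assume $V\le1$, since the bounds are otherwise immediate. At all large times, the network MSDs under the two laws of Section 3 sum to at most $V/2$. Markov's inequality then has two consequences: at least $N/2$ agents satisfy (9) at each large time $i$, and for all large $j$,

$$|\mathcal B_j|\le\frac{NV}{\rho^2}=\frac{NV^2}{c_0^2\varepsilon^2}\tag{34}$$

Comparing (21) with $|\mathcal B_j|\le N$ and with (34) gives

$$V\ge\frac1{128N},\qquad V^3\ge\frac{c_0^2\varepsilon^2}{128N}$$

Together with (15), these inequalities prove (31).

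Now suppose the $A_i$ are doubly stochastic and $\mu_k=\mu$. The weights $\kappa_t(l)$, summed over all starting agents $k$, then equal $h(1-h)^t$. The sets $\mathcal B_j$ do not depend on $k$. Summing (20) over the agents that satisfy (9) gives

$$\frac N8\le\sum_{t<T}h(1-h)^t\,|\mathcal B_{i-t-1}|\le\frac{NV^2}{c_0^2\varepsilon^2}$$

Hence $V\ge c\,\varepsilon$. With $V\ge1/(128N)$, this is the lower bound in (33).

Finally, take an $N\times N$ expander matrix $W$, and let each agent $k$ listen to $l\ne k$ at rate $W_{kl}/\varepsilon$. These weights are symmetric. For $Q_1=\mathrm{var}(x)$ and $Q_2=\bar x^2$, relations (23), (24) and (27) give (25) with

$$F_1=1-\gamma Q_1/\varepsilon,\qquad F_2=1/N-Q_2+4Q_1\tag{35}$$

Both are negative at $Q_1^\star=2\varepsilon/\gamma$ and $Q_2^\star=2/N+8\varepsilon/\gamma$. By (26), $m_{\rm net}\le2/N+10\varepsilon/\gamma$. ■

## 6. DISCUSSION

The loss of the $N$-fold gain is caused by one-way failures. If the two directions of each link always fail together, symmetric weights preserve $\bar x$ in the combination step. The term $4Q_1$ then disappears from (35), and the rates $NW_{kl}$ give $m_{\rm net}\le C/N$ even though the failures depend on the data.

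The results fix orders of magnitude only, and the constants have not been optimized. They concern recursion (1)–(2) with predetermined weights, so they do not limit strategies that use retransmission or additional state. The dependence on the parameter dimension and the case of non-quadratic costs remain open.
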